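# AN URN PROOF OF DYKSTRA'S MINIMAX THEOREM FOR A MEAN VECTOR

Claude

*Autonomous unpublished manuscript*

## Abstract

Dykstra showed that, under squared norm loss, an affine function of $\bar X$ is minimax for the mean of an unknown distribution on a compact subset of an $L^2$ space. His proof rests on the theory of the Dirichlet process. A short elementary proof of the full theorem is given here, in which no prior or posterior distribution is calculated. The lower bound comes from evaluating one expectation on $n+1$ draws from a Pólya urn.

## Keywords and phrases

Minimax estimator; mean vector; quadratic loss; Pólya urn; exchangeability.

## 1. INTRODUCTION

DYKSTRA (1990, Theorem 2.1) solved the problem of minimax estimation of a mean vector when all that is known about the distribution is a compact set $\mathscr X$ which carries it. Given i.i.d. observations $X_1,\dots,X_n$ and a squared $L^2$ norm as loss, he showed that

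$$\frac{n\bar X+\sqrt n\,\mu_{P_0}}{n+\sqrt n}$$

is minimax among all measurable estimators, where $\mu_{P_0}$ is the mean of a distribution $P_0$ of largest variance on $\mathscr X$.

His work was prompted by that of BÜHLMANN (1976) on linear estimators. The case of an interval goes back to HODGES and LEHMANN (1950), the multinomial case to STEINHAUS (1957) and TRYBUŁA (1958), and the estimation of a distribution function to PHADIA (1973). WILCZYŃSKI (2001) treats a related prediction problem in finite dimension.

DYKSTRA's proof is the simplest earlier proof of the full theorem known to us, but it imports a good deal from FERGUSON (1973). It needs the existence of the Dirichlet process, the theorem identifying its posterior, the resulting Bayes rule for a mean, and a property of its support. It also needs to know that $P_0$ is concentrated on a sphere, in order to evaluate the Bayes risk.

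The proof below uses none of these facts. We replace the unknown mean by one further observation, so that the risk of any estimator is bounded below by the expectation of a fixed function of $X_1,\dots,X_{n+1}$. A counting argument allows us to evaluate this function on draws from a Pólya urn instead. For the urn, DYKSTRA's estimator is the conditional mean of the next draw *by definition*, and the expectation can be read off.

The urn is that of BLACKWELL and MACQUEEN (1973), who showed that it describes a sample from a Dirichlet process, so the two proofs have a common source. However, we use neither their theorem nor de Finetti's. The one property of the urn that we need is its symmetry, which is checked directly.

## 2. RESULTS

Let $\mathscr X$ be a nonempty compact subset of a separable real Hilbert space $H$. (In DYKSTRA's setting $H=L^2(W)$, with $W$ a finite measure on a bounded Borel set in $R^k$.) Let $\mathscr P$ be the set of Borel probability measures on $\mathscr X$. Under $E_P$, the variables $X,X_1,X_2,\dots$ are i.i.d. with distribution $P$. Write

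$$\mu_P=E_PX,\qquad V(P)=E_P\|X-\mu_P\|^2,\qquad c_0=\sup_{P\in\mathscr P}V(P).$$

Fix $n\ge1$, and put $s=\sqrt n$ and $\kappa=(1+\sqrt n)^{-2}$. An estimator is any Borel map $d:\mathscr X^n\to H$, and its risk is

$$R(P,d)=E_P\|d(X_1,\dots,X_n)-\mu_P\|^2. \tag{2.1}$$

The probability measures on a compact metric space form a weakly compact set, and $P\mapsto P\times P$ is weakly continuous (BILLINGSLEY, 1968, Chapter 1). Hence $V(P)=\frac12E_P\|X_1-X_2\|^2$ attains its supremum. Let $P_0$ be any maximizer. Translating the data and the estimates by the same vector changes no risk, so we *take $\mu_{P_0}$ as the origin*. The estimator to be studied is then

$$d_0(x_1,\dots,x_n)=\frac{x_1+\dots+x_n}{n+s}.$$

The first lemma will give the upper bound.

**Lemma 2.1.** For every $P\in\mathscr P$, $E_P\|X\|^2\le c_0$.

**Proof.** For $0<t<1$, the mixture $(1-t)P_0+tP$ has mean $t\mu_P$ and variance at most $c_0$. That is,

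$$(1-t)c_0+tE_P\|X\|^2-t^2\|\mu_P\|^2\le c_0. \tag{2.2}$$

Subtract $c_0$, divide by $t$, and let $t\to0$. □

For the lower bound, define the *urn sequence* $Z_1,Z_2,\dots$ started from $Q\in\mathscr P$ as follows. For $k\ge0$, the term $Z_{k+1}$ is a fresh draw from $Q$ with probability $s/(s+k)$, and is otherwise a copy of a uniformly chosen earlier term. Its distribution given $Z_1,\dots,Z_k$ is therefore

$$\frac{\alpha_k}{s+k},\qquad\text{where }\ \alpha_k=sQ+\delta_{Z_1}+\dots+\delta_{Z_k} \tag{2.3}$$

and $\delta_z$ is the unit mass at $z$.

**Lemma 2.2.** For every bounded Borel function $h:\mathscr X^m\to R$,

$$E\,h(Z_1,\dots,Z_m)\le\sup_{P\in\mathscr P}E_P\,h(X_1,\dots,X_m).$$

**Proof.** By (2.3),

$$\Pr(Z_{k+1}\in A,\ Z_{k+2}\in B\mid Z_1,\dots,Z_k)=\frac{\alpha_k(A)\,\alpha_k(B)+\alpha_k(A\cap B)}{(s+k)(s+k+1)},$$

which is symmetric in $A$ and $B$. Later draws depend on $Z_1,\dots,Z_{k+2}$ only through $\alpha_{k+2}$, which ignores their order. Thus interchanging two adjacent terms preserves the law of the sequence. It follows that $(Z_{i_1},\dots,Z_{i_m})$ is distributed as $(Z_1,\dots,Z_m)$ whenever the indices are distinct.

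Adding a constant, we may assume $h\ge0$. Call the supremum $M$, and let $N\ge m$. Every realization of the empirical distribution of $Z_1,\dots,Z_N$ belongs to $\mathscr P$, so

$$\frac1{N^m}\sum_{i_1,\dots,i_m=1}^N h(Z_{i_1},\dots,Z_{i_m})\le M.$$

Discard the terms with a repeated index and take expectations to get

$$\frac{N(N-1)\cdots(N-m+1)}{N^m}\;E\,h(Z_1,\dots,Z_m)\le M.$$

Now let $N\to\infty$. □

We can now compare risks. Adding the variance and the squared bias of $d_0$, and using $s^2=n$, gives

$$R(P,d_0)=\frac{nV(P)+s^2\|\mu_P\|^2}{(n+s)^2}=\kappa\,E_P\|X\|^2. \tag{2.4}$$

By Lemma 2.1, this never exceeds $\kappa c_0$.

Let $d$ be any estimator. We may assume that $d$ is bounded, since projecting it onto a closed ball containing $\mathscr X$ does not increase its distance from any $\mu_P$. With $d$ and $d_0$ evaluated at $(x_1,\dots,x_n)$, put

$$h(x_1,\dots,x_{n+1})=\kappa\|x_1\|^2+2\langle d-d_0,\ d_0-x_{n+1}\rangle .$$

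Expanding the square in (2.1) about $d_0$ and dropping the term $\|d-d_0\|^2$, we find

$$R(P,d)\ \ge\ R(P,d_0)+2E_P\langle d-d_0,\ d_0-\mu_P\rangle\ =\ E_P\,h(X_1,\dots,X_{n+1}). \tag{2.5}$$

The equality holds by (2.4) and because $X_{n+1}$ has conditional mean $\mu_P$ given $X_1,\dots,X_n$.

Now start the urn from $P_0$. Since $P_0$ has mean zero, (2.3) says that

$$E(Z_{n+1}\mid Z_1,\dots,Z_n)=d_0(Z_1,\dots,Z_n).$$

On the urn sequence, the inner product in $h$ therefore has expectation zero. As $Z_1$ has distribution $P_0$, (2.5) and Lemma 2.2 give

$$\sup_{P\in\mathscr P}R(P,d)\ \ge\ E\,h(Z_1,\dots,Z_{n+1})\ =\ \kappa\,E\|Z_1\|^2\ =\ \kappa c_0 .$$

This matches the upper bound for $d_0$. Restoring the original origin, we have DYKSTRA's theorem.

**Theorem 2.1.** Let $\mathscr X$ be a nonempty compact subset of a separable real Hilbert space $H$, let $P_0$ be any distribution of largest variance $c_0$ on $\mathscr X$, and let $n\ge1$. Then

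$$\frac{n\bar X+\sqrt n\,\mu_{P_0}}{n+\sqrt n}$$

minimizes $\sup_{P\in\mathscr P}R(P,d)$ over all measurable $d:\mathscr X^n\to H$, and the minimax risk is $c_0/(1+\sqrt n)^2$.

This estimator takes its values in the closed convex hull of $\mathscr X$. The lower bound places no restriction on the values of $d$, so it applies in particular to estimators confined to the convex hull, as in DYKSTRA's formulation.

## 3. EXAMPLES

(1) Let $\mathscr X$ consist of the coordinate vectors $e_1,\dots,e_k$ of Euclidean space, so that $\mu_P=(p_1,\dots,p_k)$ is a vector of multinomial probabilities. Here $V(P)=1-\sum p_i^2$, which is largest for the uniform distribution. We recover the classical minimax estimator

$$p_i^*=\frac{n\bar X_i+\sqrt n/k}{n+\sqrt n},\qquad i=1,\dots,k,$$

where $\bar X_i$ is the observed proportion in cell $i$. Its risk is $\kappa(1-1/k)$.

(2) The argument extends to any nonempty bounded Borel set $\mathscr X\subset H$, although $P_0$ may then fail to exist. Choose $Q_j\in\mathscr P$ with $V(Q_j)\to c_0$. Since

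$$c_0\ \ge\ V\!\left(\tfrac12Q_i+\tfrac12Q_j\right)=\tfrac12V(Q_i)+\tfrac12V(Q_j)+\tfrac14\|\mu_{Q_i}-\mu_{Q_j}\|^2,$$

the means $\mu_{Q_j}$ form a Cauchy sequence. Take their limit $\mu_0$ as the origin. Then (2.2) follows on letting $j\to\infty$ in $V((1-t)Q_j+tP)\le c_0$, while Lemma 2.2, (2.4) and (2.5) are unchanged. For the urn started from $Q_j$,

$$E\,h(Z_1,\dots,Z_{n+1})=\kappa\,E_{Q_j}\|X\|^2-\frac{2s}{n+s}\,E\langle d-d_0,\ \mu_{Q_j}\rangle\ \longrightarrow\ \kappa c_0,$$

because $d-d_0$ is bounded. Hence, in the original coordinates, $(n\bar X+\sqrt n\,\mu_0)/(n+\sqrt n)$ is minimax, with maximum risk $\kappa c_0$.

(3) For a multinomial distribution with infinitely many cells, take $\mathscr X=\{e_1,e_2,\dots\}\subset\ell^2$. The supremum $c_0=1$ is not attained. It is approached by the uniform distributions on $\{e_1,\dots,e_j\}$, whose means tend to $0$ in $\ell^2$. By (2), the estimator $n\bar X/(n+\sqrt n)$ is minimax, and by (2.4) its risk is constantly $(1+\sqrt n)^{-2}$.

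## 4. ACKNOWLEDGEMENT

Theorem 2.1 is DYKSTRA's. The compactness argument for $P_0$, the mixture argument in Lemma 2.1 and the calculation (2.4) are shortened forms of steps in his paper. The urn and its exchangeability are due, in this generality, to BLACKWELL and MACQUEEN (1973). The count in Lemma 2.2 is the comparison of sampling with and without replacement used by DIACONIS and FREEDMAN (1980). Treating estimation of a mean as prediction of the next observation is customary in credibility theory. The contribution of this note is to combine these devices into a lower bound that needs no Dirichlet process theory.
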